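\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{OptGap}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Learning General-Utility Markov Decision Processes\\
Within a Single Trial by Exploring Late}
\author{Claude}
\date{Autonomous unpublished manuscript}

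\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how well a discounted general-utility Markov decision process can be solved in the single-trial regime without a model or a simulator. The agent must learn the dynamics from the one trajectory on which it is evaluated, and it competes with the best history-dependent policy for the true model. Let $T=1/(1-\gamma)$. First, for smooth strongly convex objectives and ergodic dynamics, we give an efficient algorithm with optimality gap $O(\log T/T)$. The bound needs no action gap and no margin between the optimum and the boundary of the simplex. Second, we prove that this rate is optimal and that it is due to discounting: with an undiscounted horizon $T$, the optimal rate is $\widetilde\Theta(T^{-2/3})$. Third, when the optimal occupancy has full support, we show that the optimal gap is $(\kappa+o(1))/(T\log T)$ for an explicit constant $\kappa$. This covers maximum entropy exploration in every communicating environment, where the lack of a simulator therefore costs a vanishing fraction of the weight of one timestep. Both of our algorithms postpone most of their exploration to the tail of the trajectory.
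\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) are the standard model of sequential decision making \citep{puterman}. Their objective is linear in the occupancy, that is, in the frequencies with which state-action pairs are visited. General-utility MDPs (GUMDPs) drop linearity \citep{zahavy,santos_trials}, and so capture tasks such as maximum entropy exploration \citep{hazan} and imitation \citep{abbeel}.

With a non-linear objective, it matters whether the agent is scored on its expected occupancy or on the occupancy of the trajectory that it actually produces \citep{mutti22,mutti23,santos_trials}. The second case is the single-trial regime. \citet{santos} developed this regime for discounted GUMDPs. They showed that optimal policies depend on the history, that the running occupancy is a sufficient statistic, and that exact optimization is NP-hard. They then solved the problem by Monte-Carlo tree search, and \citet{santos_risk} extended the planning approach to risk-aware objectives. The first limitation that \citet{santos} leave open is that their method needs a simulator.

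An agent that has only one trial will often have no simulator either. It must then learn while it is being scored. Earlier work of this kind uses an undiscounted horizon $T$. For smooth objectives, \citet{cheung} obtains error $\tO(T^{-1/2})$ in unknown communicating MDPs, building on the bandit algorithms of \citet{agrawal}. \citet{tarbouriech} obtain $\tO(T^{-1/3})$ for an estimation objective in ergodic MDPs with known dynamics. In a bandit model with an unknown strongly convex loss, \citet{berthet} reach $O(\log^2T/T)$, with constants that diverge as the optimum approaches the boundary of the simplex.

In this work, we find the optimal rates of learning within a single discounted trial. They are better than the undiscounted theory suggests, because late samples carry little weight but are as informative as early ones. We make three contributions, with $T=1/(1-\gamma)$. First, we give an algorithm with gap $O(\log T/T)$, uniformly over smooth strongly convex objectives and ergodic dynamics (Theo.~\ref{thm:upper}). Second, we prove a matching lower bound, and show that without discounting the best rate on the same class is $\widetilde\Theta(T^{-2/3})$ (Theo.~\ref{thm:lower}). These two theorems also cover every truncation horizon. Third, for optima with full support in communicating environments, we identify the optimal gap together with its leading constant (Theo.~\ref{thm:exact}). Multiplied by $T$, as is usual for regret, it equals $(\kappa+o(1))/\log T$ and tends to zero. For linear objectives, regret typically grows like $\log T$ \citep{lai,burnetas,boone}.

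\section{Background}

\subsection{Markov decision processes}

Let $\cS$ and $\A$ be finite state and action spaces with $|\cS|\ge2$, and put $\X=\cS\times\A$ and $n=|\X|$. The state $s_0$ is drawn from an arbitrary distribution $p_0$. At timestep $t$, a policy draws $a_t$ from a distribution that may depend on the whole history, and then $s_{t+1}\sim P(\cdot|x_t)$, where $x_t=(s_t,a_t)$. We write $e_x$ and $e_s$ for unit vectors, and $Ph(x)=\sum_{s'}P(s'|x)h(s')$. For $\mu\in\R^\X$, let $\mu(s)=\sum_a\mu(s,a)$ and
\[
B_P\mu=\sum_{s,a}\mu(s,a)\bigl(e_s-P(\cdot|s,a)\bigr),
\qquad
\D(P)=\{\mu\in\Delta(\X):B_P\mu=0\}.
\]
Thus $\D(P)$ is the polytope of stationary state-action distributions. For $\mu\ge0$, the stationary policy $\pi_\mu$ plays $\pi_\mu(a|s)=\mu(s,a)/\mu(s)$, and plays uniformly if $\mu(s)=0$.

The kernel $P$ is \emph{communicating} if the uniformly random policy induces an irreducible chain. It is \emph{$D$-ergodic} if, under every stationary policy, the expected time to reach any state from any other is at most $D$. For example, a kernel that moves to a uniformly random state with probability $0.1$, as in the illustrative GUMDPs of \citet{santos}, is $10|\cS|$-ergodic.

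\subsection{GUMDPs in the single-trial regime}

Fix a discount factor $\gamma\in(0,1]$ and a horizon $H\in\mathbb N\cup\{\infty\}$, with $H<\infty$ if $\gamma=1$. Timestep $t<H$ has weight $w_t=\gamma^t/\sum_{i<H}\gamma^i$, and later timesteps have weight zero. The empirical occupancy, the running occupancy and the remaining weight are
\[
d=\sum_{t\ge0}w_te_{x_t},\qquad o_t=\sum_{i<t}w_ie_{x_i},\qquad r_t=\sum_{i\ge t}w_i .
\]
Summing the geometric series gives, for $t<H$,
\begin{equation}\label{eq:weights}
w_t=\lambda r_t+\omega,\qquad\text{where}\quad \lambda=1-\gamma,\quad \omega=\gamma^H\Big/\sum_{i<H}\gamma^i .
\end{equation}
The infinite-horizon discounted setting has $\omega=0$. The undiscounted setting has $\lambda=0$ and $\omega=1/H$.

Given an objective $f$ on $\Delta(\X)$, we follow \citet{santos} and define
\[
F_P(\pi)=\E_{P,\pi}[f(d)],\qquad \Gap_P(\pi)=F_P(\pi)-\inf_{\pi'}F_P(\pi'),
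\]
where the infimum is over all history-dependent policies. It is the value of a planner that knows $P$ and has unlimited computation. A \emph{learner} is a history-dependent policy that is chosen without knowledge of $P$. It knows $f$, $\gamma$ and $H$, and it sees only its own trajectory.

\subsection{The stationary relaxation}

For convex $f$, consider the convex program
\begin{equation}\label{eq:relax}
\mu^*=\argmin_{\mu\in\D(P)}f(\mu).
\end{equation}
If $f$ is differentiable at $\mu^*$, the optimality conditions provide $h\in\R^\cS$ and $b\in\R$ such that
\begin{equation}\label{eq:kkt}
g:=\nabla f(\mu^*)-B_P^\top h-b\one\ \ge\ 0,\qquad g=0\ \text{ on }\supp\mu^*.
\end{equation}
We call $h$ the \emph{bias} and $g$ the \emph{reduced cost}. Let $\Br(d)=f(d)-f(\mu^*)-\ip{\nabla f(\mu^*)}{d-\mu^*}\ge0$. Every trajectory then satisfies
\begin{equation}\label{eq:decomp}
f(d)=f(\mu^*)+\ip{h}{B_Pd}+\ip{g}{d}+\Br(d).
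\end{equation}

We assume that our algorithms solve their convex programs exactly. If unlucky samples leave one of their steps undefined, they act uniformly from then on.

\section{Learning in the Single-Trial Regime}\label{sec:minimax}

In this section, we determine the worst-case rate. We show (i) how a learner can defer its exploration, and (ii) that the resulting rate is optimal and is out of reach without discounting. We make the following assumption.

\begin{assumption}\label{ass:smooth}
The objective $f$ is differentiable, and there is $L\ge1$ such that all $\mu,\mu'\in\Delta(\X)$ satisfy $\|\nabla f(\mu)\|_\infty\le L$,
\[
\|\nabla f(\mu)-\nabla f(\mu')\|_\infty\le L\|\mu-\mu'\|_1,\qquad
\ip{\nabla f(\mu)-\nabla f(\mu')}{\mu-\mu'}\ge\|\mu-\mu'\|_1^2/L .
\]
\end{assumption}

The imitation objective $f(d)=\|d-d_\beta\|_2^2$ satisfies Assumption~\ref{ass:smooth} with $L=n$ for every target $d_\beta\in\Delta(\X)$, whether or not the target can be attained.

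\subsection{Deferring exploration}

Our first algorithm halves the remaining weight in each epoch. It estimates $\mu^*$ only to an accuracy proportional to that weight, and it spends the epoch on visits that it knows are still needed. Its parameters are
\begin{gather*}
\iota=\log(4n/w_0^2),\qquad K=24D^2L^3,\qquad \varepsilon_0=\frac1{100nD^2},\qquad \Gamma=\Bigl(\frac{4nDK}{\varepsilon_0}\Bigr)^2,\\
\rho_*=\Gamma\bigl((\lambda\iota)^{1/2}+(\omega\iota)^{1/3}\bigr),\qquad
\rho_k=2^{-k},\qquad \varepsilon_k=\varepsilon_0\rho_k,\qquad t_k=\min\{t:r_t\le\rho_k\}.
\end{gather*}
Let $k_*$ be the least $k\ge0$ with $\rho_k<\rho_*$.

\paragraph{Algorithm 1.} Set $Y_0=\X$. For $k=0,\dots,k_*-1$, do the following from timestep $t_k$.
\begin{enumerate}
\item \emph{Probe.} For $m_k=\lceil\Gamma\iota/\rho_k^2\rceil$ steps, choose uniformly among the actions that $Y_k$ allows. Let $\widehat P_k$ be the empirical kernel of these steps.
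\item \emph{Eliminate.} Solve \eqref{eq:relax} for $\widehat P_k$ over vectors supported in $Y_k$. Let $\hat\mu_k$ be the solution and $\hat g_k$ its reduced cost. Set $Y_{k+1}=\{x\in Y_k:\hat g_k(x)\le\varepsilon_k\}$.
\item \emph{Fill.} Let $q_k=(\hat\mu_k-\varepsilon_k\one-o_{t_k})_+$, and follow $\pi_{q_k}$ until timestep $t_{k+1}$.
\end{enumerate}
From timestep $t_{k_*}$ on, choose uniformly among the actions that $Y_{k_*}$ allows.

\medskip
The algorithm solves $O(\log(1/w_0))$ convex programs, each in at most $n$ variables. It has the following guarantee (proof in Appendix~\ref{app:upper}).

\begin{theorem}[Uniform fast rate]\label{thm:upper}
Under Assumption~\ref{ass:smooth}, for all $\gamma$ and $H$ and every $D$-ergodic kernel $P$, Algorithm~1 satisfies
\[
\Gap_P\le C\bigl(\lambda\iota+(\omega\iota)^{2/3}\bigr),
\]
where $C=20DL\Gamma^2$ is polynomial in $n$, $D$ and $L$. In particular, for $H=\infty$ the gap is $O\bigl((1-\gamma)\log\frac1{1-\gamma}\bigr)$ as $\gamma\to1$.
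\end{theorem}

Intuitively, the difficult pairs are those that might have optimal mass $\delta$, or might instead be useless with reduced cost $\delta$. Telling these cases apart takes about $\delta^{-2}$ samples. The decision can wait until the remaining weight is of order $\delta$. By \eqref{eq:weights}, a sample then weighs about $\lambda\delta+\omega$, so the test costs about
\[
\delta^{-2}\cdot(\lambda\delta+\omega)\cdot\delta=\lambda+\omega/\delta .
\]
When $\omega=0$, this does not depend on $\delta$. Waiting is possible only if the agent has not already overshot $\mu^*$, because visits cannot be undone. The fill step prevents such overshoots.

The elimination step follows \citet{evendar}. The idea of sampling up to a lower confidence bound on the optimal allocation appears, as an initialization for bandits, in \citet{berthet}. What removes their dependence on the boundary is that we tie the accuracy to the remaining discounted weight.

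\subsection{Discounting matters}

Both terms in Theo.~\ref{thm:upper} are necessary (proof in Appendix~\ref{app:lower}).

\begin{theorem}[Lower bound]\label{thm:lower}
There are a constant $c>0$, an imitation objective, and a family $\{P_\theta\}$ of $4$-ergodic kernels with two states and two actions such that, whenever $w_0\le c$, every policy $\pi$ satisfies
\[
\sup_\theta\Gap_{P_\theta}(\pi)\ge c\bigl(\lambda\log(1/w_0)+\omega^{2/3}\bigr).
\]
\end{theorem}

Hence the optimal dependence on the horizon is $\Theta\bigl((1-\gamma)\log\frac1{1-\gamma}\bigr)$ in the discounted setting and $\widetilde\Theta(H^{-2/3})$ in the undiscounted setting. The usual identification of $H$ with $1/(1-\gamma)$ fails here by a polynomial factor. \citet{berthet} also prove a lower bound with exponent $2/3$, but for a modified feedback model in which an action gives information about a different coordinate. In Theo.~\ref{thm:lower}, each action reveals its own transition.

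\begin{remark}[Truncation]
Suppose that $H\sim\frac{a}{1-\gamma}\log\frac1{1-\gamma}$ for a fixed $a>0$. Then $\omega=\lambda^{1+a+o(1)}$, and the two theorems give the optimal rate $\lambda^{\min\{1,\,2(1+a)/3\}+o(1)}$. Truncating the objective makes learning polynomially harder exactly when $a<1/2$.
\end{remark}

\section{The Value of a Simulator in the Single-Trial Regime}\label{sec:exact}

In this section, we take $H=\infty$, write $\ell=\log(1/\lambda)$, and compute the exact cost of learning when the optimum has full support. We no longer need ergodicity, or smoothness at the boundary.

\begin{assumption}\label{ass:interior}
The objective $f$ is continuous and convex on $[0,\infty)^\X$. On $(0,\infty)^\X$ it is $C^3$ and has a positive definite Hessian.
\end{assumption}

We call $P$ \emph{regular} if it is communicating and \eqref{eq:relax} has a solution with all entries positive. That solution is then unique, and $g=0$. Let $J=\nabla^2f(\mu^*)$, and let the columns of $Z$ form a basis of $\{z:B_Pz=0,\ \one^\top z=0\}$. Define
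\[
G=Z(Z^\top JZ)^{-1}Z^\top,\qquad
\sigma^2(x)=\mathrm{Var}_{s'\sim P(\cdot|x)}\,h(s'),\qquad
v(x)=G(x,x)\,\sigma^2(x),
\]
with $G=0$ if the basis is empty, and
\begin{equation}\label{eq:kappa}
\kappa(P)=\inf_{\nu\in\D(P),\ \nu>0}\ \sum_{x\in\X}\frac{v(x)}{\nu(x)} .
\end{equation}
This is an optimal design problem \citep{pukelsheim} over the sampling frequencies that the dynamics allow. Our last result is the following (proof in Appendix~\ref{app:exact}).

\begin{theorem}[Exact cost of learning]\label{thm:exact}
Let Assumption~\ref{ass:interior} hold and let $\gamma\to1$.
\begin{enumerate}
\item Algorithm~2 below, which knows only $f$ and $\gamma$, satisfies
\[
\Gap_P\le\bigl(\kappa(P)+o(1)\bigr)\frac{1-\gamma}{\log\frac1{1-\gamma}},
\]
uniformly over every compact set of regular kernels.
\item For every regular $P_0$, every neighborhood $\mathcal U$ of $P_0$, and every family of policies $\pi_\gamma$,
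\[
\sup_{P\in\mathcal U}\Gap_P(\pi_\gamma)\ge\bigl(\kappa(P_0)-o(1)\bigr)\frac{1-\gamma}{\log\frac1{1-\gamma}} .
\]
\end{enumerate}
The function $\kappa$ is upper semicontinuous, so the two bounds agree as $\mathcal U$ shrinks to $P_0$.
\end{theorem}

\begin{remark}[Entropy and imitation]
For $f(d)=d^\top\log d$, every communicating kernel is regular. Indeed, $\D(P)$ contains a positive vector, and $f$ has slope $-\infty$ towards it from any point with a zero entry. If $P$ has positive entries and $|\A|\ge2$, then $\kappa(P)>0$ unless $\D(P)$ contains the uniform distribution. For imitation of a positive target in $\D(P)$, the bias is constant and $\kappa(P)=0$.
\end{remark}

\subsection{Commit, explore, then repair}

The gap in Theo.~\ref{thm:exact} is smaller than the loss of order $\lambda$ that transition noise can inflict even on a planner. The learner must therefore handle that noise as well as a planner does. Let $u$ be the uniform distribution on $\cS$. For regular $P$, define
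\[
\Phi_P=B_P+u\one^\top,\qquad \Xi=(\Phi_PJ^{-1}\Phi_P^\top)^{-1},\qquad
\chi(x)=\tfrac12\,\E_{s'\sim P(\cdot|x)}\|e_{s'}-P(\cdot|x)\|_\Xi^2 ,
\]
where $\|y\|_\Xi^2=y^\top\Xi y$. Let $N=\lceil\ell^2\rceil$, and split time into the blocks
\[
I_j=\{t:1-j/N<\gamma^t\le1-(j-1)/N\},\qquad j=1,\dots,N .
\]
Each block has weight $1/N+O(\lambda)$, and $I_N$ is infinite. A \emph{schedule} for $P$ is a tuple $(\nu_1,\dots,\nu_N)\in\D(P)^N$ whose average is $\mu^*$. Its \emph{noise cost} is
\[
\mathcal C_P(\nu_1,\dots,\nu_N)=\frac1N\sum_{j=1}^N\Bigl(1-\frac jN\Bigr)\ip{\chi}{\nu_j}.
\]

\paragraph{Algorithm 2.}
\begin{enumerate}
\item \emph{Pilot.} Act uniformly during $I_1$, and let $\widehat P$ be the empirical kernel. Let $\hat\mu$ and $\hat v$ be the values of $\mu^*$ and $v$ for $\widehat P$. Put $\widehat\D=\{\nu\in\D(\widehat P):\nu\ge\hat\mu/N\}$.
\item \emph{Plan.} Let $\nu_1$ be the stationary distribution of the uniform policy under $\widehat P$. Let $\nu_N$ minimize $\sum_x\hat v(x)/\nu(x)$ over $\widehat\D$. Choose $\nu_2,\dots,\nu_{N-1}\in\widehat\D$ that complete a schedule for $\widehat P$ with the least noise cost.
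\item \emph{Commit.} For $1<j<N$, follow $\pi_{\nu_j}$ during $I_j$.
\item \emph{Explore.} Follow $\pi_{\nu_N}$ from the start of $I_N$ until $\tau=\min\{t:\gamma^t\le\sqrt\lambda\,e^{\sqrt\ell}\}$. Let $\widetilde P$ be the empirical kernel of this phase.
\item \emph{Repair.} Let $\tilde\nu$ minimize $f(o_\tau+\gamma^\tau\nu)$ over $\nu\in\D(\widetilde P)$, and follow $\pi_{\tilde\nu}$ forever.
\end{enumerate}

The algorithm solves three convex programs and one linear program. Intuitively, the pilot locates $\mu^*$ to within about $\sqrt\lambda$, and an error of this size can be repaired as long as the remaining weight is larger. This remains true for about $\ell/(2\lambda)$ steps. Almost all of these steps lie in the last block, which weighs only $1/N$. The agent can thus run the best experiment there and offset its effect in advance. A final estimate from $m\approx\ell/(2\lambda)$ samples leaves a loss of $\kappa/(2m)\approx\kappa\lambda/\ell$. The use of a discounted tail to correct earlier imbalances is familiar from repeated games \citep{fudenberg}. Here the tail also supplies the data.

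\section{Conclusion \& Limitations}

We determined the cost of solving a discounted single-trial GUMDP without a simulator. In Sec.~\ref{sec:minimax}, we found the optimal worst-case rate for smooth strongly convex objectives and showed that discounting improves it polynomially. In Sec.~\ref{sec:exact}, we found the exact leading term for optima with full support. The main limitations are: (i) Algorithm~1 needs a bound on $D$, and its constant is a polynomial of high degree that we did not optimize; (ii) Theo.~\ref{thm:exact} is asymptotic, its error terms decay slowly, and we report no experiments; and (iii) we do not treat non-smooth objectives, such as that of adversarial MDPs. The undiscounted upper and lower bounds also differ by a factor $(\log H)^{2/3}$.

\appendix

\section{Auxiliary lemmas}

We write $\spn\varphi=\max\varphi-\min\varphi$, and $P_\pi$ for the state kernel of a stationary policy $\pi$. If the entries of $y$ sum to zero, then $|\ip{\varphi}{y}|\le\frac12\spn(\varphi)\|y\|_1$. The entries of $B_P\mu$ always sum to zero, and $\|B_P\mu\|_1\le2\|\mu\|_1$. The next two lemmas are standard.

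\begin{lemma}\label{lem:chain}
Let all expected hitting times of $P_\pi$ be at most $D$, and let $\nu_\pi\in\D(P)$ be the stationary distribution of $\pi$.
\begin{enumerate}
\item[(a)] Every state has $\nu_\pi(s)\ge1/(2D)$.
\item[(b)] If $\varphi-P_\pi\varphi\le\eta$ everywhere, with $\eta\ge0$, then $\spn\varphi\le D\eta$.
\item[(c)] If $y(s,a)=y(s)\pi(a|s)$ for all $(s,a)$, then $\|y-(\one^\top y)\nu_\pi\|_1\le D\|B_Py\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The expected return time to $s$ equals $1/\nu_\pi(s)$ and is at most $1+D\le2D$.

(b) Start at $s$ and let $\tau$ be the hitting time of $s'$. Optional stopping gives $\varphi(s)-\varphi(s')=\E\sum_{t<\tau}(\varphi-P_\pi\varphi)(s_t)\le D\eta$.

(c) It suffices to compare state marginals. For $\psi:\cS\to[-1,1]$, solve the Poisson equation $\varphi-P_\pi\varphi=\psi-\sum_s\nu_\pi(s)\psi(s)$. By (b), $\spn\varphi\le2D$. Hence $\sum_s(y(s)-(\one^\top y)\nu_\pi(s))\psi(s)=\ip{\varphi}{B_Py}\le D\|B_Py\|_1$.
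\end{proof}

\begin{lemma}\label{lem:segment}
Let $I$ be a deterministic time interval. Let $(\alpha_t)_{t\in I}$ be deterministic, non-negative and non-increasing, with first term $\alpha$ and sum $W<\infty$. Put $y=\sum_{t\in I}\alpha_te_{x_t}$, and let $\iota=\log(4n/\delta)$ with $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] Under any policy, $\|\E B_Py\|_1\le2\alpha$.
\item[(b)] Suppose that during $I$ the agent follows a stationary policy $\pi$ chosen at the start of $I$. Outside an event of probability $\delta$, if the hitting times of $P_\pi$ are at most $D$, then $\|y-W\nu_\pi\|_1\le3nD\sqrt{\alpha W\iota}$.
\item[(c)] Let $|I|=m<\infty$, let $m(x)$ count the visits to $x$ in $I$, and let $\widehat P$ be the empirical kernel of $I$. With probability at least $1-\delta$, every $x$ satisfies $m(x)\|\widehat P(\cdot|x)-P(\cdot|x)\|_1\le|\cS|\sqrt{m\iota}$.
\end{enumerate}
\end{lemma}

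\begin{proof}
By summation by parts, $R=\sum_{t\in I}\alpha_t(e_{s_t}-e_{s_{t+1}})$ has $\|R\|_1\le2\alpha$. Since $B_Py-R=\sum_t\alpha_t(e_{s_{t+1}}-P(\cdot|x_t))$ has mean zero, (a) follows.

For (b), put $\bar y(s,a)=y(s)\pi(a|s)$. Consider the at most $2n$ coordinates of $y-\bar y$ and of $B_P\bar y-R=\sum_t\alpha_t(e_{s_{t+1}}-P_\pi(\cdot|s_t))$. Each is a sum of martingale differences whose conditional ranges have length at most $\alpha_t$, and $\sum_t\alpha_t^2\le\alpha W$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$ all of them are at most $\sqrt{\alpha W\iota/2}$ in absolute value. Then $\|y-\bar y\|_1+\|B_P\bar y\|_1\le(\sqrt2\,n+2)\sqrt{\alpha W\iota}\le3n\sqrt{\alpha W\iota}$. Now apply Lemma~\ref{lem:chain}(c) to $\bar y$.

For (c), the same inequality bounds each $|\sum_{t\in I}\one(x_t=x)(\one(s_{t+1}=s')-P(s'|x))|$ by $\sqrt{m\iota}$, except with probability $2e^{-2\iota}$. Take a union bound over $(x,s')$.
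\end{proof}

\section{Supplementary materials for Sec.~\ref{sec:minimax}}

Let Assumption~\ref{ass:smooth} hold and let $P$ be $D$-ergodic. Averaging \eqref{eq:kkt} against $\mu^*$ gives $|b|\le L$. Averaging it over the actions of $\pi^*=\pi_{\mu^*}$ gives $h-P_{\pi^*}h\le2L$. By Lemmas~\ref{lem:chain}(b) and \ref{lem:segment}(a),
\begin{equation}\label{eq:basic}
\spn h\le2DL,\qquad 0\le g\le4DL,\qquad |\E\ip{h}{B_Pd}|\le2DLw_0\ \text{ under every policy}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first show that the solution and the reduced cost are Lipschitz in the kernel, even where the support of the solution changes.

\begin{lemma}\label{lem:sens}
Let $Y\supseteq\supp\mu^*$, and suppose that $\|\widehat P(\cdot|x)-P(\cdot|x)\|_1\le\varepsilon\le1/D$ for all $x\in Y$. Let $\hat\mu,\hat h,\hat b,\hat g$ satisfy \eqref{eq:relax} and \eqref{eq:kkt} for $\widehat P$ restricted to $Y$. Then $\|\hat\mu-\mu^*\|_1\le K\varepsilon$, and $|\hat g-g|\le K\varepsilon$ on $Y$.
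\end{lemma}

\begin{proof}
Fix a stationary $\pi$ supported in $Y$ and a target state. Let $\varphi\in[0,D]^\cS$ list the expected hitting times under $P_\pi$. Off the target, $\varphi-\widehat P_\pi\varphi\ge1-\varepsilon D/2\ge1/2$. So the hitting times of $\widehat P_\pi$ are at most $2D$. As in \eqref{eq:basic}, $\spn\hat h\le4DL$, and therefore $|(\widehat P-P)\hat h|\le2DL\varepsilon$ on $Y$.

Now put $z=\hat\mu-\mu^*$, $\varphi=\hat h-h$, $b'=\hat b-b$ and $\eta=L\|z\|_1+2DL\varepsilon$. On $Y$,
\begin{equation}\label{eq:diff}
\hat g-g+B_P^\top\varphi+b'\one=\nabla f(\hat\mu)-\nabla f(\mu^*)+(\widehat P-P)\hat h,
\end{equation}
and the right side is at most $\eta$ in absolute value.

On $\supp\hat\mu$ we have $\hat g-g\le0$, so $B_P^\top\varphi+b'\ge-\eta$ there. Averaging against the stationary distribution of $\pi_{\hat\mu}$ under $P$ gives $b'\ge-\eta$. On $\supp\mu^*$ we have $\hat g-g\ge0$, so $B_P^\top\varphi+b'\le\eta$ there. This gives $b'\le\eta$ and $\varphi-P_{\pi^*}\varphi\le2\eta$. Hence $\spn\varphi\le2D\eta$, and \eqref{eq:diff} yields $|\hat g-g|\le4D\eta$ on $Y$.

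Next, take the inner product of \eqref{eq:diff} with $z$. We have $\ip{\hat g-g}{z}=-\ip{\hat g}{\mu^*}-\ip{g}{\hat\mu}\le0$ and $\|B_Pz\|_1=\|(B_P-B_{\widehat P})\hat\mu\|_1\le\varepsilon$. By strong convexity,
\[
\|z\|_1^2/L\le D\eta\varepsilon+2DL\varepsilon\|z\|_1=3DL\varepsilon\|z\|_1+2D^2L\varepsilon^2 .
\]
Thus $\|z\|_1\le4DL^2\varepsilon$ and $\eta\le6DL^3\varepsilon$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We prove that $\Gap_P\le10DL\rho_*^2$, which implies the theorem. Every policy has gap at most $2L$, so assume that $\rho_*\le1$. Then
\[
\lambda\iota\le\rho_*^2/\Gamma^2,\qquad \omega\iota\le\rho_*^3/\Gamma^3,\qquad \sqrt{w_0\iota}\le\rho_*/\Gamma,\qquad k_*\le1/w_0 .
\]

\emph{Step 1: the probes are light.} For $k<k_*$, \eqref{eq:weights} bounds the weight $p_k$ of the $k$th probe by
\begin{equation}\label{eq:probe}
p_k\le(\lambda\rho_k+\omega)\frac{2\Gamma\iota}{\rho_k^2}\le\frac{4\rho_*^2}{\Gamma\rho_k}.
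\end{equation}
Also, $\rho_j-w_0\le r_{t_j}\le\rho_j$ for all $j$. Hence the probe ends before $t_{k+1}$, and $r_{t_{k+1}}\ge\rho_k/4$.

\emph{Step 2: the good event.} Take $\delta=w_0^2$. In each epoch, apply Lemma~\ref{lem:segment}(b) with the weights $w_t$ to the probe and to the fill. Also apply (b) with unit weights, and (c), to the probe. All conclusions hold with probability at least $1-4w_0$. We work on this event in Steps 2--4.

Let $\zeta_k$ be the sum of the two weighted deviations $\|y-W\nu_\pi\|_1$ in epoch $k$. Then $\zeta_k\le6nD\sqrt{w_0\rho_k\iota}$, and so
\begin{equation}\label{eq:budget}
\sum_{k<k_*}(p_k+\zeta_k)\le(8+21nD)\rho_*/\Gamma\le\varepsilon_0\rho_* .
\end{equation}
Since $B_P\nu_\pi=0$, this also gives $\|B_Po_{t_k}\|_1\le2\varepsilon_0\rho_*$ for $k\le k_*$.

\emph{Step 3: elimination.} We claim that, for all $k\le k_*$,
\begin{equation}\label{eq:elim}
\supp\mu^*\subseteq Y_k,\qquad g\le4DL\rho_k\ \text{ on }Y_k .
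\end{equation}
For $k=0$, this is \eqref{eq:basic}. Assume it for some $k<k_*$. By Lemmas~\ref{lem:chain}(a) and \ref{lem:segment}(b), the probe visits each $x\in Y_k$ at least
\[
\frac{m_k}{2D|\A|}-3nD\sqrt{m_k\iota}\ \ge\ \frac{m_k}{4D|\A|}
\]
times. By Lemma~\ref{lem:segment}(c), the rows of $\widehat P_k$ in $Y_k$ have error at most $4nD\sqrt{\iota/m_k}\le\varepsilon_k/K$. Lemma~\ref{lem:sens} gives
\begin{equation}\label{eq:est}
\|\hat\mu_k-\mu^*\|_1\le\varepsilon_k,\qquad |\hat g_k-g|\le\varepsilon_k\ \text{ on }Y_k .
\end{equation}
So no pair with $g=0$ is eliminated, and the survivors have $g\le2\varepsilon_k$. This proves \eqref{eq:elim} for $k+1$.

\emph{Step 4: the fill does not overshoot.} Let $V_k=\|(o_{t_k}-\mu^*)_+\|_1$. We show by induction that $V_k\le\sum_{j<k}(p_j+\zeta_j)$, starting from $V_0=0$. Assume this for some $k<k_*$, so that $V_k\le\varepsilon_0\rho_*\le\varepsilon_k$.

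Put $R=\mu^*-o_{t_k}$. Its entries sum to $r_{t_k}$, and $\|B_PR\|_1\le2\varepsilon_k$. By \eqref{eq:est},
\[
R_+-2\varepsilon_k\one\le q_k\le R_+,\qquad\text{so}\qquad \|q_k-R\|_1\le2n\varepsilon_k+V_k\le(2n+1)\varepsilon_k .
\]
Let $\nu$ be the stationary distribution of $\pi_{q_k}$ under $P$. Lemma~\ref{lem:chain}(c) gives
\[
\|q_k-r_{t_k}\nu\|_1\le D\|B_Pq_k\|_1+\|q_k-R\|_1\le D(6n+5)\varepsilon_k<\frac{\rho_k}{8D}.
\]
The fill has weight $W\le r_{t_k}-\rho_k/4$, and $\nu(s)\ge1/(2D)$. Hence $q_k(s)>W\nu(s)$ in every state. Multiplying by $\pi_{q_k}(a|s)$, we obtain
\[
W\nu\le q_k\le R_+\le\mu^* .
\]
This has two consequences. First, since $q_k(s)>0$ for all $s$, the fill uses only pairs in $\supp\mu^*$. Second, $o_{t_k}+W\nu-\mu^*\le R_+-R=(o_{t_k}-\mu^*)_+$. Adding the probe and the deviation of the fill gives $V_{k+1}\le V_k+p_k+\zeta_k$, which completes the induction.

\emph{Step 5: the total loss.} Less than $\rho_*$ weight remains at $t_{k_*}$. On the good event, therefore,
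\[
\|d-\mu^*\|_1=2\|(d-\mu^*)_+\|_1\le2(V_{k_*}+\rho_*)\le3\rho_*,\qquad \Br(d)\le\tfrac92L\rho_*^2 .
\]
The fills contribute nothing to $\ip{g}{d}$. By \eqref{eq:elim}, the steps from $t_{k_*}$ on contribute at most $4DL\rho_*^2$. For a pair $x$, let $k<k_*$ be the last epoch with $x\in Y_k$. By \eqref{eq:probe} and \eqref{eq:elim}, probing $x$ contributes at most $4DL\rho_k\sum_{j\le k}p_j\le32DL\rho_*^2/\Gamma$. Summing over $x$, we get $\ip{g}{d}\le5DL\rho_*^2$.

Off the good event, $\ip{g}{d}+\Br(d)\le6DL$. Finally, \eqref{eq:decomp} and \eqref{eq:basic} show that every policy has value at least $f(\mu^*)-2DLw_0$. Hence
\[
\Gap_P\le\E[\ip{g}{d}+\Br(d)]+4DLw_0\le\tfrac{19}2DL\rho_*^2+28DLw_0\le10DL\rho_*^2. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $\cS=\{s^0,s^1\}$, $\A=\{a^0,a^1\}$ and $\bar x=(s^0,a^1)$. For $|\theta|\le1/4$, the kernel $P_\theta$ moves from $\bar x$ to $s^1$ with probability $1/2+\theta$. From the other three pairs, it moves to a uniformly random state. These kernels are $4$-ergodic. Let $f(d)=\|d-d_\beta\|_2^2$, where $d_\beta$ puts mass $3/4$ on $(s^0,a^0)$ and $1/4$ on $\bar x$.

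A point of $\D(P_\theta)$ with mass $y$ on $\bar x$ has mass $1/2+\theta y$ on $s^1$, and it is best to split the latter evenly between the actions. The objective is then
\[
\bigl(\tfrac14+(1+\theta)y\bigr)^2+\bigl(y-\tfrac14\bigr)^2+\tfrac12\bigl(\tfrac12+\theta y\bigr)^2
=\tfrac14+\theta y+\bigl(2+2\theta+\tfrac32\theta^2\bigr)y^2 .
\]
Fix $\delta\in(0,1/4]$. For $\theta=-\delta$, we get $\mu^*(\bar x)\ge\delta/4$. For $\theta=\delta$, we get $\mu^*(\bar x)=0$, and \eqref{eq:kkt} holds with $h=(-\frac12,\frac12)$, $b=0$ and $g(\bar x)=\delta$.

Here $\Br(d)=\|d-\mu^*\|_2^2$. The policy $\pi_{\mu^*}$ has $\ip{g}{d}=0$, and integrating the tail bound of Lemma~\ref{lem:segment}(b) shows that it has $\E\Br(d)=O(w_0)$. By \eqref{eq:decomp} and \eqref{eq:basic}, there is thus an absolute constant $C_0$ such that every policy $\pi$ satisfies, for all $\theta$,
\[
\E_\theta[\ip{g}{d}+\Br(d)]\le Q:=\sup_{\theta'}\Gap_{P_{\theta'}}(\pi)+C_0w_0 .
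\]
In particular, $\E_\delta d(\bar x)\le Q/\delta$.

Let $\tau=\min\{t:r_t\le\delta/16\}$ and $\mathcal E=\{o_\tau(\bar x)\ge\delta/16\}$. Off $\mathcal E$, we have $d(\bar x)<\delta/8$. Markov's inequality gives
\[
\PP_\delta(\mathcal E)\le16Q/\delta^2,\qquad \PP_{-\delta}(\mathcal E^c)\le64Q/\delta^2 .
\]
By \eqref{eq:weights}, each step before $\tau$ weighs at least $\lambda\delta/16+\omega$. Each visit to $\bar x$ contributes $2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2$ to the relative entropy of $\PP_\delta$ with respect to $\PP_{-\delta}$, and other steps contribute nothing. Over the first $\tau$ steps, this relative entropy is therefore
\[
\mathrm{KL}\le16\delta^2\,\frac{Q/\delta}{\lambda\delta/16+\omega}=\frac{256\,Q\delta}{\lambda\delta+16\omega}.
\]
The Bretagnolle--Huber inequality \citep[Theo.~14.2]{lattimore} states that $\PP_\delta(\mathcal E)+\PP_{-\delta}(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}}$. Hence $160Q/\delta^2\ge e^{-\mathrm{KL}}$.

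Taking $\delta=1/4$ gives $2560Q\ge e^{-256Q/w_0}$. For small $w_0$, this forces $Q\ge w_0\log(1/w_0)/512$. If $\omega>0$, taking $\delta=\omega^{1/3}$ gives $160Q/\delta^2\ge e^{-16Q/\delta^2}$, which forces $Q\ge\omega^{2/3}/200$. For small $w_0$, the first bound also gives $C_0w_0\le Q/2$. Since $w_0\ge\lambda$, the theorem follows.
\end{proof}

\section{Supplementary materials for Sec.~\ref{sec:exact}}\label{app:exact}

Fix a compact set $\K$ of regular kernels, and let $\lambda$ be small. Constants may depend on $f$, $\K$ and $n$, but not on $P\in\K$, $p_0$, $\lambda$ or the policy. The notation $\tO$ also hides powers of $\ell$. Unmarked norms are Euclidean. We write $z=d-\mu^*$ and $\Phi=\Phi_P$. Errors of order $\lambda/N$ are $o(\lambda/\ell)$ and can be neglected.

\subsection{Preliminaries}

Since $\one^\top\Phi\mu=\one^\top\mu$, we have $\D(P)=\{\mu\ge0:\Phi\mu=u\}$. The matrix $\Phi$ has full row rank. Indeed, if $\Phi^\top\varphi=0$, then averaging against $\mu^*$ gives $\ip{u}{\varphi}=0$. So $\varphi$ is harmonic for the uniform policy, hence constant, hence zero.

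We shift $h$ by a constant so that $\ip{u}{h}=b$. The optimality conditions become
\begin{equation}\label{eq:system}
\nabla f(\mu^*)=\Phi^\top h,\qquad \Phi\mu^*=u .
\end{equation}
The Jacobian of this system in $(\mu^*,h)$ is invertible, because $J$ is positive definite and $\Phi$ has full row rank. By the implicit function theorem, the solution is locally $C^2$ in $P$ and in the right side of the second equation. Hence the regular kernels form a relatively open set, on which $\chi$ and $v$ are locally Lipschitz. All estimates below are also uniform on a compact neighborhood of $\K$.

The matrix $\Pi=GJ$ is the $J$-orthogonal projection onto $\ker\Phi$, so
\begin{equation}\label{eq:pyth}
G\Phi^\top=0,\qquad GJG=G,\qquad \|z\|_J^2=\|\Pi z\|_J^2+\|\Phi z\|_\Xi^2 .
\end{equation}

\begin{lemma}\label{lem:fix}
There is a constant $C$ with the following property. Let $0<\delta\le1$, and let $\nu_1,\dots,\nu_k\ge0$ satisfy $\|\Phi\nu_j-u\|\le\delta$. Then there are $\nu_j'\in\D(P)$ with $\|\nu_j'-\nu_j\|\le C\delta$ and $\nu_j'\ge(\nu_j+\delta\one)/(1+C\delta)$. If the average of the $\nu_j$ is within $\delta$ of $\mu^*$, then the $\nu_j'$ can be chosen to have average $\mu^*$.
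\end{lemma}

\begin{proof}
The $\nu_j$ are bounded, as their entries sum to $1+O(\delta)$. Project each of them onto $\{\nu:\Phi\nu=u\}$. In the second case, also add to all of them the vector of $\ker\Phi$ that makes their average $\mu^*$. This gives vectors $\nu_j''=\nu_j+O(\delta)$. The entries of $\mu^*$ are bounded away from zero, so $\nu_j'=(\nu_j''+C'\delta\mu^*)/(1+C'\delta)$ works for a large constant $C'$.
\end{proof}

By Lemma~\ref{lem:fix}, each positive point of $\D(P_0)$ is a limit of points of $\D(P)$ as $P\to P_0$. Since $v$ is continuous, $\kappa$ is upper semicontinuous. It is bounded on $\K$, as we see by taking $\nu=\mu^*$ in \eqref{eq:kappa}.

\subsection{A lower bound on the value of every policy}

Let $\xi_t=e_{s_{t+1}}-P(\cdot|x_t)$ and $M=\sum_tw_t\xi_t$. Write $d_\cS$ and $\mu^*_\cS$ for state marginals. Since $\sum_tw_te_{s_{t+1}}=(d_\cS-\lambda e_{s_0})/\gamma$,
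\[
\Phi z=B_Pd=M+(\lambda/\gamma)(e_{s_0}-d_\cS).
\]
Let $F^0=f(\mu^*)+(\lambda/\gamma)\ip{h}{p_0-\mu^*_\cS}$. Since $\E M=0$ and $g=0$, \eqref{eq:decomp} gives
\begin{equation}\label{eq:value}
F_P(\pi)=F^0+\E\Br(d)+O(\lambda\,\E\|z\|).
\end{equation}
The Azuma--Hoeffding inequality gives $\E\|\Phi z\|^4=O(\lambda^2)$. Orthogonality of martingale differences gives $\frac12\E\|M\|_\Xi^2=\sum_tw_t^2\,\E\chi(x_t)$. Let $d_j=\sum_{t\in I_j}w_te_{x_t}$. On $I_j$ we have $w_t=\lambda(1-j/N)+O(\lambda/N)$. So every policy satisfies
\begin{equation}\label{eq:noise}
\tfrac12\E\|\Phi z\|_\Xi^2=\lambda\sum_{j<N}\Bigl(1-\frac jN\Bigr)\ip{\chi}{\E d_j}+O(\lambda/N).
\end{equation}
Let $\mathcal C_P^*$ be the least noise cost of a schedule for $P$, and put $\bar F_P=F^0+\lambda\mathcal C_P^*$.

\begin{lemma}\label{lem:all}
If $F_P(\pi)\le\bar F_P+\lambda$, then $\E\|z\|^2=O(\lambda)$ and
\[
F_P(\pi)\ge\bar F_P+\tfrac12\E\min\{\|\Pi z\|_J^2,\sqrt\lambda\}-O(\lambda/N).
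\]
In particular, $\inf_\pi F_P(\pi)\ge\bar F_P-O(\lambda/N)$.
\end{lemma}

\begin{proof}
Near $\mu^*$, we have $\Br(d)=\frac12\|z\|_J^2+O(\|z\|^3)$. By convexity, $\Br$ is non-decreasing along rays from $\mu^*$. Hence $\|z\|^2=O(\Br(d))$ on the simplex, and \eqref{eq:value} gives $\E\|z\|^2=O(\lambda)$. The same two facts and \eqref{eq:pyth} give
\begin{align*}
\Br(d)&\ge\bigl(\tfrac12-O(\lambda^{1/4})\bigr)\min\{\|z\|_J^2,2\sqrt\lambda\}\\
&\ge\bigl(\tfrac12-O(\lambda^{1/4})\bigr)\Bigl(\min\{\|\Pi z\|_J^2,\sqrt\lambda\}+\min\{\|\Phi z\|_\Xi^2,\sqrt\lambda\}\Bigr).
\end{align*}
In expectation, the term $O(\lambda^{1/4})$ costs $O(\lambda^{5/4})$. Since $\min\{y,\sqrt\lambda\}\ge y-y^2/\sqrt\lambda$ for $y\ge0$, the last minimum has expectation at least $\E\|\Phi z\|_\Xi^2-O(\lambda^{3/2})$.

The vectors $\nu_j=N\,\E d_j$ satisfy $\Phi\nu_j-u=O(N\lambda)$, by Lemma~\ref{lem:segment}(a). Their average is $\E d=\mu^*+O(\sqrt\lambda)$. By Lemma~\ref{lem:fix}, they are within $O(\sqrt\lambda)$ of a schedule. So \eqref{eq:noise} is at least $\lambda\mathcal C_P^*-O(\lambda/N)$. Substituting into \eqref{eq:value} finishes the proof.
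\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}, part 1}

\begin{proof}
By compactness, any two states are joined by a path of length less than $|\cS|$ whose transition probabilities are bounded below uniformly on $\K$. So a stationary policy whose action probabilities are all $\Omega(1/N)$ has hitting times $O(N^{|\cS|})=\tO(1)$.

Apply Lemma~\ref{lem:segment} with $\delta=\lambda^4$ to each of the $N+1$ stationary segments of Algorithm~2, using the weights $w_t$. Also apply it with unit weights to the pilot and to the exploration phase. Let $\mathcal G$ be the event that all conclusions hold, and let $\mathcal G_1\supseteq\mathcal G$ be the event that those for the pilot hold. Then $\PP(\mathcal G^c)=O(\lambda^3)$.

\emph{Step 1: the plan.} The pilot has length $\Theta(1/(N\lambda))$. On $\mathcal G_1$, each pair receives a constant fraction of these steps, so $\widehat P-P=\tO(\sqrt\lambda)$. Thus $\widehat P$ is regular, and its values of $\mu^*$, $v$ and $\chi$ are within $\tO(\sqrt\lambda)$ of the true ones.

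By Lemma~\ref{lem:fix}, an optimal schedule for $P$ is within $\tO(\sqrt\lambda)$ of a schedule $(\nu_j')$ for $\widehat P$. For a constant $C$, the vectors $\nu_j''=(1-C/N)\nu_j'+(C/N)\hat\mu$ also form a schedule for $\widehat P$. Replace its first and last entries by the algorithm's $\nu_1$ and $\nu_N$. To restore the average, add
\[
(\nu_1''+\nu_N''-\nu_1-\nu_N)/(N-2)
\]
to every other entry. This vector lies in $\ker\Phi_{\widehat P}$ and has $\ell_1$ norm at most $4/(N-2)$. For large $C$, the middle entries therefore lie in $\widehat\D$. So the planning step is feasible on $\mathcal G_1$, and its solution satisfies
\begin{equation}\label{eq:plan}
\mathcal C_P(\nu_1,\dots,\nu_N)\le\mathcal C_P^*+O(1/N).
\end{equation}

For any positive $\nu\in\D(P)$, Lemma~\ref{lem:fix} gives $\nu'\in\D(\widehat P)$ with $\nu'\ge(1-\tO(\sqrt\lambda))\nu$. Then $(1-1/N)\nu'+\hat\mu/N$ lies in $\widehat\D$. All points of $\widehat\D$ have entries $\Omega(1/N)$, so exchanging $\hat v$ and $v$ changes the design objective on $\widehat\D$ by $\tO(\sqrt\lambda)$. Hence, on $\mathcal G_1$,
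\begin{equation}\label{eq:design}
\sum_xv(x)/\nu_N(x)\le\kappa(P)+O(1/N).
\end{equation}

\emph{Step 2: committing and exploring.} Let $r=\gamma^\tau$. The exploration phase has length
\[
m=\frac{\ell/2-\sqrt\ell-\log N}{\log(1/\gamma)}+O(1)=(1+o(1))\frac{\ell}{2\lambda}.
\]
Work on $\mathcal G$. We have $B_P\nu_j=(B_P-B_{\widehat P})\nu_j=\tO(\sqrt\lambda)$. By Lemma~\ref{lem:chain}(c), the stationary distribution of $\pi_{\nu_j}$ under $P$ is $\nu_j+\tO(\sqrt\lambda)$. Lemma~\ref{lem:segment}(b) gives $d_j=\nu_j/N+\tO(\sqrt\lambda)$ for $j<N$. Likewise, the exploration phase adds $(1/N-r)\nu_N+\tO(\sqrt\lambda)$ to the running occupancy. Since the $\nu_j$ have average $\hat\mu$,
\begin{equation}\label{eq:ontrack}
o_\tau+r\nu_N=\mu^*+\tO(\sqrt\lambda).
\end{equation}
The visit counts of the exploration phase satisfy $m(x)=m\nu_N(x)(1+\tO(\sqrt\lambda))$. By Lemma~\ref{lem:segment}(c), $\widetilde P-P=\tO(\sqrt\lambda)$.

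\emph{Step 3: the repair.} Consider the system
\[
\nabla f(\tilde d)=\Phi_{\widetilde P}^\top\tilde h,\qquad \Phi_{\widetilde P}\tilde d=\Phi_{\widetilde P}o_\tau+ru .
\]
By \eqref{eq:ontrack}, the last right side is $u+\tO(\sqrt\lambda)$. So this is a perturbation of \eqref{eq:system}, and it has a solution $(\tilde d,\tilde h)=(\mu^*,h)+\tO(\sqrt\lambda)$. Using \eqref{eq:ontrack} again,
\[
(\tilde d-o_\tau)/r=\nu_N+\tO(e^{-\sqrt\ell})\ge\hat\mu/(2N).
\]
This vector therefore lies in $\D(\widetilde P)$. Since $f$ is convex, and strictly convex near $\tilde d$, it is the unique minimizer $\tilde\nu$. Apply Lemmas~\ref{lem:chain}(c) and \ref{lem:segment}(b) to the last segment, which has $\alpha=\lambda r$ and $W=r$. They give $d-\tilde d=\tO(r\sqrt\lambda)=O(\lambda^{0.9})$. In particular, $z=\tO(\sqrt\lambda)$.

Put $\epsilon=(\widetilde P-P)h\in\R^\X$. Subtracting the first equation of \eqref{eq:system} from its perturbed version gives
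\[
J(\tilde d-\mu^*)=\Phi^\top(\tilde h-h)-\epsilon+\tO(\lambda).
\]
Multiplying by $G$, we get $\Pi z=-G\epsilon+O(\lambda^{0.9})$. By Taylor's theorem and \eqref{eq:pyth}, on $\mathcal G$,
\[
\Br(d)=\tfrac12\|\Phi z\|_\Xi^2+\tfrac12\epsilon^\top G\epsilon+O(\lambda^{1.3}).
\]
Off $\mathcal G$, $\Br(d)$ is bounded. Combining \eqref{eq:value}, \eqref{eq:noise} and \eqref{eq:plan} with the estimates of the $d_j$, we obtain
\begin{equation}\label{eq:almost}
F_P(\text{Algorithm 2})\le\bar F_P+\tfrac12\E[\epsilon^\top G\epsilon\,;\mathcal G]+O(\lambda/N).
\end{equation}
The same argument applies to the policy that uses $P$ in place of $\widetilde P$, for which $\epsilon=0$. Together with Lemma~\ref{lem:all}, this shows that
\begin{equation}\label{eq:opt}
\inf_\pi F_P(\pi)=\bar F_P+O(\lambda/N).
\end{equation}

\emph{Step 4: the estimation error.} Let $U(x)=\sum_t\one(x_t=x)\ip{h}{\xi_t}$, where the sum is over the exploration phase. Then $\epsilon(x)=U(x)/m(x)$. On $\mathcal G_1$, define $\bar\epsilon(x)=U(x)/(m\nu_N(x))$. On $\mathcal G$, we have $\epsilon=\tO(\sqrt\lambda)$ and $\epsilon-\bar\epsilon=\tO(\lambda)$. Since $G$ is positive semidefinite,
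\[
\E[\epsilon^\top G\epsilon\,;\mathcal G]\le\E[\bar\epsilon^\top G\bar\epsilon\,;\mathcal G_1]+\tO(\lambda^{3/2}).
\]
Both $\mathcal G_1$ and $\nu_N$ are determined by the pilot. Conditionally on the pilot, the martingale sums $U(x)$ are orthogonal for distinct $x$, and $U(x)^2$ has the same mean as $\sigma^2(x)m(x)$. Hence
\[
\E[\bar\epsilon^\top G\bar\epsilon\,;\mathcal G_1]
=\E\Bigl[\sum_x\frac{v(x)\,m(x)}{m^2\nu_N(x)^2}\,;\mathcal G_1\Bigr]
\le\frac{\kappa(P)+O(1/N)}{m}+O(N^2\lambda^3).
\]
Here we used \eqref{eq:design} and the estimate of $m(x)$ on $\mathcal G$, and $m(x)\le m$ off $\mathcal G$. By \eqref{eq:almost} and \eqref{eq:opt}, the gap is at most $\kappa(P)/(2m)+O(\lambda/N)=(\kappa(P)+o(1))\lambda/\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}, part 2}

\begin{proof}
We turn a policy with a small gap into an estimator of $\mu^*$, and then apply the van Trees method \citep{gill}. The subscript $0$ marks quantities of $P_0$.

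\emph{Step 1: a local family.} Let $\X_+=\{x:v_0(x)>0\}$. If $\X_+$ is empty, then $\kappa(P_0)=0$ and there is nothing to prove. Otherwise, let $\rho=\lambda^{1/3}$. For $\theta\in[-\rho,\rho]^{\X_+}$, define
\[
P_\theta(s'|x)=P_0(s'|x)\Bigl(1+\theta_x\,\frac{h_0(s')-P_0h_0(x)}{\sigma_0(x)}\Bigr),\qquad x\in\X_+,
\]
and leave the other rows unchanged. For small $\lambda$, these kernels lie in $\mathcal U$ and in a fixed compact set of regular kernels. One transition from $x$ has Fisher information $1+O(\rho)$ about $\theta_x$.

Let $\psi(\theta)=J_0^{1/2}\Pi_0(\mu^*_\theta-\mu^*_0)$. Differentiating \eqref{eq:system} in $\theta_x$ at $\theta=0$ gives
\[
J_0\,\partial_x\mu^*=\Phi_0^\top\partial_xh-\sigma_0(x)e_x .
\]
Hence $\partial_x\psi(0)=-\sigma_0(x)J_0^{1/2}G_0e_x$, and $\|\partial_x\psi(0)\|^2=v_0(x)$ by \eqref{eq:pyth}.

\emph{Step 2: an estimator.} We may assume that $\Gap_{P_\theta}(\pi_\gamma)\le\lambda/2$ for all $\theta$, since otherwise the claimed bound holds for this $\gamma$. By \eqref{eq:opt} and Lemma~\ref{lem:all}, with $z=d-\mu^*_\theta$, we have $\E_\theta\|z\|^2=O(\lambda)$ and
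\[
\Gap_{P_\theta}(\pi_\gamma)\ge\tfrac12\E_\theta\min\{\|\Pi_\theta z\|_{J_\theta}^2,\sqrt\lambda\}-O(\lambda/N).
\]
Let $m=\min\{t:\gamma^t\le\sqrt\lambda/N\}$. Then $m=(1+o(1))\ell/(2\lambda)$ and $\|d-o_m\|_1\le\sqrt\lambda/N$. Fix a ball of radius $O(\rho)$ that contains every $\psi(\theta)$. Let $\hat\psi$ be the projection of $J_0^{1/2}\Pi_0(o_m-\mu^*_0)$ onto this ball. It depends only on the first $m$ steps. The projection does not increase the distance to $\psi(\theta)$, and $\rho=o(\lambda^{1/4})$. Therefore
\[
\|\hat\psi-\psi(\theta)\|\le\min\{\|\Pi_\theta z\|_{J_\theta},\lambda^{1/4}\}+O\bigl(\rho\|z\|+\sqrt\lambda/N\bigr).
\]
Squaring and taking expectations, we obtain
\begin{equation}\label{eq:reduction}
\Gap_{P_\theta}(\pi_\gamma)\ge\tfrac12\E_\theta\|\hat\psi-\psi(\theta)\|^2-O(\lambda/N).
\end{equation}

\emph{Step 3: the information bound.} Draw the $\theta_x$ independently with density proportional to $(1-\theta_x^2/\rho^2)^2$. This density vanishes at $\pm\rho$ and has Fisher information $10/\rho^2$. From now on, $\E$ also averages over $\theta$. Let $m(x)$ count the visits to $x$ in the first $m$ steps. Let $S_x$ be the derivative in $\theta_x$ of the logarithm of the joint density of $\theta$ and the first $m$ transitions.

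The action probabilities do not depend on $\theta$. So $S_x$ is the score of the prior plus a sum of martingale differences, one for each visit to $x$. Thus the $S_x$ are orthogonal, and
\[
\E S_x^2=(1+O(\rho))\,\E m(x)+10/\rho^2 .
\]
Integration by parts in $\theta_x$ gives $\E[(\hat\psi-\psi)S_x]=\E\,\partial_x\psi=\partial_x\psi(0)+O(\rho)$. Bessel's inequality, applied to each coordinate of $\hat\psi-\psi$, now yields
\[
\E\|\hat\psi-\psi\|^2\ge(1-O(\rho))\sum_{x\in\X_+}\frac{v_0(x)}{\E S_x^2}.
\]

Put $\nu(x)=\E m(x)/m$. Lemma~\ref{lem:segment}(a) and $P_\theta-P_0=O(\rho)$ give $\Phi_0\nu-u=O(\rho)$. Since $1/(\rho^2m)=O(\rho)$, we also have $\E S_x^2\le m(\nu(x)+O(\rho))$. By Lemma~\ref{lem:fix}, there is a positive $\nu'\in\D(P_0)$ with $\E S_x^2\le(1+O(\rho))\,m\,\nu'(x)$ for all $x\in\X_+$. Hence $\E\|\hat\psi-\psi\|^2\ge(1-O(\rho))\kappa(P_0)/m$. Averaging \eqref{eq:reduction} over $\theta$, we conclude that
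\[
\sup_{P\in\mathcal U}\Gap_P(\pi_\gamma)\ge(1-O(\rho))\frac{\kappa(P_0)}{2m}-O(\lambda/N)=\bigl(\kappa(P_0)-o(1)\bigr)\frac\lambda\ell . \qedhere
\]
\end{proof}

\end{document}
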